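# A BOUND ON TAIL PROBABILITIES FOR QUADRATIC FORMS, PROVED BY ELIMINATING ONE VARIABLE AT A TIME

Claude

*Autonomous unpublished manuscript*

Consider independent random variables $X_i$, $i=0,\pm1,\dots$, with mean zero, and assume that for some positive constants $M$ and $\gamma$

$$P\{|X_i|\ge x\}\le M\int_x^\infty e^{-\gamma t^2}\,dt\qquad(x\ge0,\ i=0,\pm1,\dots).\tag{1}$$

Take a real symmetric matrix $T=((a_{ij}))_{i,j=0,\pm1,\dots}$ with

$$0<\Lambda^2=\sum_{i,j}a_{ij}^2<\infty,\tag{2}$$

and write $A=((|a_{ij}|))$. Regarded as operators on $l_2$, these matrices satisfy $\|T\|\le\|A\|\le\Lambda$. Put

$$S_N=\sum_{i,j=-N}^N a_{ij}(X_iX_j-EX_iX_j).\tag{3}$$

This note gives a short proof, by induction on the number of variables, of the following result.

**THEOREM.** *For independent mean-zero $X_i$ satisfying (1) and real symmetric coefficients satisfying (2), the sums $S_N$ converge almost surely and in quadratic mean to a random variable $S$. There are positive constants $C_1$ and $C_2$, determined by $M$ and $\gamma$ alone, for which*

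$$P\{S\ge\varepsilon\}\le\exp\bigl(-\min\{C_1\varepsilon/\|T\|,\ C_2\varepsilon^2/\Lambda^2\}\bigr)\qquad(\varepsilon>0).\tag{4}$$

*In particular, (4) holds with $\|A\|$ in place of $\|T\|$.*

The theorem of Hanson and Wright [2] is the version with $\|A\|$ and symmetrically distributed $X_i$. (The excluded case $\Lambda=0$ is trivial, since then $S=0$.) The extra generality is known: Wright [7] removed the symmetry assumption, and a proof with $\|T\|$ is given by Rudelson and Vershynin [4].

The proof in [2] compares moments with those of a Gaussian quadratic form, and the proof in [4] reaches such a form by decoupling. Dadush, Guzmán and Olver [1] gave a short proof suited to derandomization, which, as we recall it, also rests on Gaussian comparison. The closest argument to ours is that of Ziemann [8]. He splits off the diagonal, replaces the variables in the remainder by Gaussian ones, diagonalizes the Gaussian form, bounds the diagonal part separately, and recombines the two estimates. Skórski [5] uses tilting and Gaussian replacement to obtain sharp constants when the variances and the sub-Gaussian variance proxies all equal one. Our constants are not sharp.

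Like [8], we begin by integrating out the last variable, which leaves the square of a linear form in the exponent. We then simply absorb that square into the matrix. The new matrix obeys the same bound on its operator norm, and the fall in the sum of its squared entries pays for the step. The proof therefore needs no decoupling, Gaussian variables, diagonalization, or separate treatment of the diagonal. We have not found this induction in the literature, although its ingredients have precedents. Lemma 1 is an estimate of a standard kind (a finer relative is the tilt lemma of [5]). The update in Lemma 2 is a variant of the Schur complement, and backward recursions for quadratic exponents are familiar from control theory [3].

**PROOF OF THEOREM.** By (1) and Fubini's theorem, for $0<s<\gamma$,

$$Ee^{sX_i^2}-1=\int_0^\infty 2sx\,e^{sx^2}P\{|X_i|\ge x\}\,dx\le M\int_0^\infty(e^{st^2}-1)e^{-\gamma t^2}\,dt,$$

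and the last integral tends to zero with $s$. Multiplying all the $X_i$ by one positive constant, which depends only on $M$ and $\gamma$, we may thus assume that

$$Ee^{30X_i^2}\le2\qquad\text{for all } i.\tag{5}$$

This rescaling affects only $C_1$ and $C_2$. Note that (5) gives $EX_i^2\le1$ and $EX_i^4\le1$.

The sequence $S_N$ is a martingale with respect to the $\sigma$-fields $\sigma(X_i:|i|\le N)$. The variables $X_i^2-EX_i^2$ and $X_iX_j$ ($i<j$) are mutually orthogonal, so $ES_N^2\le2\Lambda^2$. A martingale bounded in $L^2$ converges almost surely and in $L^2$ [6, Section 12.1], which proves the first assertion.

For the tail bound we need one lemma about a single random variable and one about matrices. Below, $|v|$ is the Euclidean length of a vector, and $\|H\|_F^2$ is the sum of the squared entries of a matrix $H$.

**LEMMA 1.** *If $EX=0$ and $Ee^{30X^2}\le2$, then for $|a|\le1$ and all real $b$,*

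$$E\exp\bigl[a(X^2-EX^2)+2bX\bigr]\le\exp\bigl[(a^2+b^2)/2\bigr].$$

**PROOF.** Let $Y=a(X^2-EX^2)+2bX$ and $W=X^2+EX^2$. From $2|bX|\le4X^2+b^2/4$ and from the Cauchy–Schwarz inequality, respectively,

$$|Y|\le5W+b^2/4,\qquad Y^2\le(a^2+b^2)(W^2+4W)\le4(a^2+b^2)We^W.$$

Jensen's inequality gives $Ee^{30W}\le(Ee^{30X^2})^2\le4$. Since $24We^{6W}\le e^{30W}-1$, it follows that $EWe^{6W}\le1/8$. Now use $e^y\le1+y+\frac12y^2e^{|y|}$ and $EY=0$:

$$Ee^Y\le1+\tfrac14(a^2+b^2)e^{b^2/4}\le e^{b^2/4}\bigl[1+\tfrac14(a^2+b^2)\bigr]\le e^{(a^2+b^2)/2}.\qquad\square$$

**LEMMA 2.** *Let $H$ be a real symmetric $n\times n$ matrix with $n\ge2$ and $\|H\|\le1$. Separating its last row and column, write*

$$H=\begin{pmatrix}U&v\\ v^{\mathsf T}&a\end{pmatrix},\qquad B=U+\tfrac12vv^{\mathsf T}.$$

*Then $\|B\|\le1$ and $\|B\|_F^2+|v|^2+a^2\le\|H\|_F^2$.*

**PROOF.** For a unit vector $x\in\mathbb R^{n-1}$, put $p=x^{\mathsf T}Ux$ and $q=v^{\mathsf T}x$. These are the components of $H\binom x0$ along the orthonormal vectors $\binom x0$ and $\binom01$, so $p^2+q^2\le1$. Therefore

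$$-1\le p\le x^{\mathsf T}Bx=p+\tfrac12q^2\le p+\tfrac12(1-p^2)\le1.$$

As $B$ and $U$ are symmetric, both have norm at most one. Consequently

$$\|B\|_F^2-\|U\|_F^2=\operatorname{tr}\,(B-U)(B+U)=\tfrac12v^{\mathsf T}(B+U)v\le|v|^2.$$

The second claim follows because $\|H\|_F^2=\|U\|_F^2+2|v|^2+a^2$. $\square$

We come to the induction. Label any $n$ of our variables $X_1,\dots,X_n$, and for a real symmetric $n\times n$ matrix $H=((h_{ij}))$ let $Q_H=\sum_{i,j=1}^nh_{ij}(X_iX_j-EX_iX_j)$. We claim that

$$Ee^{Q_H}\le\exp\bigl(\tfrac12\|H\|_F^2\bigr)\qquad\text{whenever }\|H\|\le1.\tag{6}$$

For $n=1$ this is Lemma 1 with $b=0$. For $n\ge2$, use the notation of Lemma 2 and put $L=\sum_{i<n}v_iX_i$. Then $|a|\le1$, $EL^2\le|v|^2$, and

$$Q_H=Q_U+a(X_n^2-EX_n^2)+2LX_n,\qquad Q_B=Q_U+\tfrac12(L^2-EL^2).$$

Hold $X_1,\dots,X_{n-1}$ fixed and apply Lemma 1 to $X_n$ with $b=L$. This gives

$$Ee^{Q_H}\le E\exp\bigl[Q_U+\tfrac12(a^2+L^2)\bigr]\le\exp\bigl[\tfrac12(a^2+|v|^2)\bigr]\,Ee^{Q_B}.\tag{7}$$

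By Lemma 2 the induction hypothesis applies to $B$, so the right side of (7) is at most

$$\exp\bigl[\tfrac12(a^2+|v|^2+\|B\|_F^2)\bigr]\le\exp\bigl(\tfrac12\|H\|_F^2\bigr).$$

This proves (6).

Finally, let $0\le\theta\le1/\|T\|$. The matrix $((\theta a_{ij}))_{|i|,|j|\le N}$ has norm at most one, so (6) yields $Ee^{\theta S_N}\le e^{\theta^2\Lambda^2/2}$. By Fatou's lemma the same bound holds for $Ee^{\theta S}$. With $\theta=\min\{1/\|T\|,\ \varepsilon/\Lambda^2\}$, Markov's inequality gives

$$P\{S\ge\varepsilon\}\le\exp\bigl(-\theta\varepsilon+\tfrac12\theta^2\Lambda^2\bigr)\le e^{-\theta\varepsilon/2}.$$

This is (4), with $C_1=C_2=\frac12$ under the normalization (5). $\square$
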